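\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\gbar}{\overline{\bm{g}}}
\newcommand{\xbar}{\overline{\bm{x}}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
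\newcommand{\clip}{\mathsf{Clip}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Sharp Computational Threshold for Decentralized Nonconvex Optimization with Clipped or Compressed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents clip or compress their gradients before averaging them, convergence guarantees stop at an error floor, which is commonly read as convergence to a biased solution. This paper determines how accurately such a solution can be computed by any algorithm. We consider a class of aggregation rules that includes gradient clipping, normalization, top-$k$ and sign compression, and medians. Each rule has a bias $\beta$, its worst-case distance from the best fixed weighted average. We prove that $\beta$ is the exact threshold of tractability for smooth nonconvex losses. For accuracy $\epsilon>\beta$, gradient descent finds an $\epsilon$-equilibrium of the rule in a dimension-free number of steps. For $\epsilon<\beta$, every randomized algorithm needs $e^{\Omega(d)}$ oracle queries in dimension $d$. With three or more agents, every nonlinear local operator in the class is hard in this sense. The same mechanism yields one-dimensional problems on which clipped gradient descent drives every agent's loss to infinity from every starting point.
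\end{abstract}

\section{Introduction}

In decentralized learning, $n$ agents cooperate to solve
\begin{align}
\min_{\x\in\R^d} f(\x):=\frac1n\sum_{i=1}^n f_i(\x),
\end{align}
where the loss $f_i$ of agent $i$ is smooth and possibly nonconvex. Agents often transform their gradients before sharing them. They clip to protect privacy, and they sparsify or quantize to save bandwidth. If every agent applies an operator $\cT$, then the network moves against the field
\begin{align}\label{eq:field}
V(\x):=\frac1n\sum_{i=1}^n\cT\big(\nabla f_i(\x)\big).
\end{align}
An example is the \texttt{PORTER} algorithm of Li and Chi \cite{li2023}. It corrects compression errors by feedback, but it clips outside the feedback loop. Its gradient tracking therefore follows \eqref{eq:field} with the smooth clipping operator $\clip_\tau(\bg)=\tau\bg/(\tau+\|\bg\|)$.

Li and Chi point out that clipping disturbs the balance between the agents' gradients, so that $V$ need not vanish where $\nabla f$ does. Without bounded gradients, their analysis assumes $\|\nabla f_i-\nabla f\|\le\frac1{12}\|\nabla f\|$, and their bound for per-sample clipping still has an error floor. Such floors are known to be necessary when progress is measured by $\|\nabla f\|$ \cite{chen2020,koloskova2023}.

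This leaves open whether the algorithm converges to \emph{something else}. For generalized linear models it does, because the clipped field is the gradient of a modified loss \cite{song2021}. One might hope that, in general, some surrogate objective or Lyapunov function would show that $V$ becomes small, perhaps after adding momentum or tracking. We therefore ask:
\begin{center}
\emph{For which operators, and to what accuracy, can an equilibrium of \eqref{eq:field} be found efficiently?}
\end{center}

\subsection{Our contributions}

We answer this question for a general class of aggregation rules (Definition~\ref{def:rule}). Let $\sigma$ bound the dissimilarity of the local gradients, and let $\beta(\sigma)$ be the worst-case distance of the rule from the best fixed weighted average (Definition~\ref{def:bias}).

\begin{enumerate}
\item \textbf{An exact threshold.} For $\epsilon>\beta(\sigma)$, gradient descent finds an $\epsilon$-equilibrium in a number of steps proportional to $(\epsilon-\beta(\sigma))^{-2}$ (Theorem~\ref{thm:upper}). Our main result is that for every $\epsilon<\beta(\sigma)$, every randomized algorithm needs $e^{d/500}$ queries (Theorem~\ref{thm:lower}). The two ranges meet without a constant-factor gap. In the worst case, no efficient method gets closer to an equilibrium of the rule than gradient descent that ignores the rule.

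\item \textbf{A classification of operators.} For two equally weighted agents the threshold is zero. For three or more agents it vanishes for all $\sigma$ only if $\cT$ is linear (Theorem~\ref{thm:values}). Table~\ref{tab} lists the thresholds of common operators.

\item \textbf{Consequences for clipping.} With three agents, or three samples under per-sample clipping, no efficient algorithm can always reduce $\|V\|$ below a constant multiple of $\min\{\tau,\sigma^2/\tau\}$, and this order is attainable. Clipped gradient descent can also drive all $n$ losses to infinity, however small $\sigma/\tau$ is (Theorem~\ref{thm:clip}).
\end{enumerate}

\begin{table}[htbp]
\caption{The accuracy $\beta(\sigma)$ below which finding an equilibrium takes exponentially many queries, for $n\ge3$ equally weighted agents. The last row assumes $n\ge4$ and $k\le d/2$.}
\label{tab}
\centering
\begin{tabular}{l|c|c}
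\toprule
Operator & $\cT(\bg)$ & Threshold $\beta(\sigma)$\\
\midrule
Identity & $\bg$ & $0$\\
Smooth clipping & $\tau\bg/(\tau+\|\bg\|)$ & $\Theta\big(\sigma^2/(\sigma+\tau)\big)$\\
Piecewise linear clipping & $\bg\min\{1,\tau/\|\bg\|\}$ & positive iff $\tau<\sigma\sqrt{n-1}$\\
Normalization & $\bg/\|\bg\|$ & $\Theta(\sigma)$\\
Sign compression & $\mathrm{sign}(\bg)$ & $\Theta(\sigma)$\\
Top-$k$ compression & $\mathrm{top}_k(\bg)$ & $\Theta\big(\sigma\sqrt{\min\{n,d/k\}}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Gradient clipping.}
Per-sample clipping is the standard way to bound sensitivity in private training \cite{abadi2016}. Its bias was studied in \cite{chen2020}. Koloskova, Hendrikx and Stich \cite{koloskova2023} proved matching bounds of order $\min\{\sigma,\sigma^2/\tau\}$ on the true gradient norm reached by clipped SGD. Their lower bounds exhibit a fixed point that is biased but easy to find. Song et al.\ \cite{song2021} showed that the clipped field of multiclass logistic regression need not be a gradient field. That rules out an exact potential, but it leaves room for other Lyapunov functions and other algorithms. Our lower bound applies to all algorithms.

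\paragraph{Compression and nonlinear aggregation.}
Beznosikov et al.\ \cite{beznosikov2023} gave three quadratics on which gradient descent with top-$1$ compression diverges. For convex losses, Boudou et al.\ \cite{boudou2026} showed that non-affine aggregation destroys monotonicity of the update, and with it guarantees of last-iterate convergence. These works are the closest to ours in scope. They study the behavior of the iteration, whereas we determine the query complexity of its equilibria. Error feedback for compression \cite{richtarik2021,zhao2022} and for clipping \cite{khirirat2023} avoids our lower bound, because it changes the equilibria back to the stationary points of $f$.

\paragraph{Lower bounds for fixed points.}
Hiding a zero at the end of a long tube, with opposite flows along its core and its boundary, is due to Hirsch, Papadimitriou and Vavasis \cite{hirsch1989}. Rubinstein \cite{rubinstein2016} developed a Euclidean version, and Daskalakis, Skoulakis and Zampetakis \cite{daskalakis2021} transferred such hardness to constrained min-max optimization. Our difficulty is that the field must be assembled from as few as three gradients, with no loss in accuracy. We use fast oscillations, an idea from convex integration \cite{gromov1986}, and a separation argument in the spirit of Harsanyi's aggregation theorem \cite{harsanyi1955}. We also use the cancellation of a minimum against a saddle from Morse theory, and the standard technique of hiding random directions \cite{carmon2020}.

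\subsection{Paper organization and notation}

Section~\ref{sec:prelim} defines rules, equilibria and bias. Section~\ref{sec:construction} outlines the hard instance, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusions} concludes. The appendices contain the proofs.

Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm, $\one\in\R^n$ is the all-ones vector, and $(a)_+=\max\{a,0\}$. For $\bG=[\bg_1,\dots,\bg_n]\in\R^{d\times n}$ we write $\gbar=\frac1n\bG\one$, and we call $\bG$ \emph{centered} if $\gbar=\zero$. The local gradients at $\x$ form the matrix $\bG(\x)=[\nabla f_1(\x),\dots,\nabla f_n(\x)]$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Aggregation rules.}
We describe a rule by the vectors that it regards as the center of $n$ gradients. The network is at rest when zero is such a center.

\begin{definition}[Aggregation rule]\label{def:rule}
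A rule assigns to each $\bG\in\R^{d\times n}$ a nonempty compact convex set $\cB(\bG)\subset\R^d$ such that
\[
\cB(\bG+\bv\one^\top)=\cB(\bG)+\bv\quad\text{for all }\bv\in\R^d,\qquad \cB(-\bG)=-\cB(\bG).
\]
It is \emph{anonymous} if permuting the columns of $\bG$ leaves $\cB(\bG)$ unchanged. It is \emph{isotropic} if $\cB(\bm U\bG)=\bm U\cB(\bG)$ for every orthogonal $\bm U\in\R^{d\times d}$.
\end{definition}

\begin{example}[Local operators]\label{ex:local}
Let $\psi:\R^d\to\R$ be even, convex and coercive. Then
\[
\cB_\psi(\bG)=\operatorname*{argmin}_{\bb\in\R^d}\ \frac1n\sum_{i=1}^n\psi(\bg_i-\bb)
\]
is an anonymous rule, and $\zero\in\cB_\psi(\bG)$ if and only if $\zero\in\sum_i\partial\psi(\bg_i)$. This is the condition $V=\zero$ for $\cT=\partial\psi$, with the usual convexification at discontinuities. Every operator in Table~\ref{tab} has this form. Smooth clipping has $\psi(\bg)=\tau\|\bg\|-\tau^2\log(1+\|\bg\|/\tau)$, and piecewise linear clipping has the Huber function. The last three rows have $\psi(\bg)=\|\bg\|$, $\|\bg\|_1$ and $\frac12\|\mathrm{top}_k(\bg)\|^2$. The first two of these give the geometric and coordinatewise medians.
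\end{example}

\begin{example}[Other rules]
The columns of $\bG$ may be sample gradients, which covers clipping before the mini-batch. Clipping after the mini-batch gives the anonymous rule that minimizes $\mathbb{E}_S\,\psi(\gbar_S-\bb)$, where $\gbar_S$ is the mean of a uniformly random batch. Clipping with unequal weights or thresholds gives an isotropic rule. The coordinatewise trimmed mean is an anonymous rule with a single center.
\end{example}

\paragraph{Equilibria.}
Accuracy is measured in the units of a gradient.

\begin{definition}[Approximate equilibrium]
The residual at $\x$ is $\res(\x)=\dist\big(\zero,\cB(\bG(\x))\big)$. A point with $\res(\x)\le\epsilon$ is an $\epsilon$-equilibrium.
\end{definition}

The residual is the norm of the smallest $\bv$ such that subtracting $\ip{\bv}{\cdot}$ from all losses makes $\x$ an exact equilibrium. For plain averaging it equals $\|\nabla f(\x)\|$. Lemma~\ref{lem:compare} compares it with $\|V(\x)\|$ for smooth clipping.

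\paragraph{Dissimilarity and bias.}
The dissimilarity of $\bG$ is the seminorm $\dis(\bG)=\big(\frac1n\sum_i\|\bg_i-\gbar\|^2\big)^{1/2}$.

\begin{definition}[Bias]\label{def:bias}
For $\blam\in\R^n$ with $\one^\top\blam=1$, let
\[
\beta_{\blam}(\sigma)=\sup_{\dis(\bG)<\sigma}\dist\big(\bG\blam,\cB(\bG)\big).
\]
The bias of the rule at level $\sigma$ is $\beta(\sigma)=\inf_{\blam}\beta_{\blam}(\sigma)$.
\end{definition}

For an anonymous rule the uniform weights are optimal (Theorem~\ref{thm:upper}), so $\beta(\sigma)$ is the worst-case distance between the rule and the mean.

\section{Proposed construction}\label{sec:construction}

The hard instance is built in three steps.

\begin{enumerate}[(1)]
\item \textbf{Turning bias into motion.} Suppose three losses on a line have slopes $(2,-1,-1)$. The mean slope is zero, but clipping discounts the first agent, so the network moves to the right. Further along, let the slopes be $(-1,2,-1)$, and then $(-1,-1,2)$. After these three stretches every loss is back at its initial value, although the network was pushed to the right throughout. We repeat this cycle rapidly and cross the switches on short common slopes. The result is a drive of strength arbitrarily close to $\beta$, along which all losses stay bounded.

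\item \textbf{Hiding a long valley.} We draw a random curve of exponential length in a ball of constant radius. A steep landscape, common to all agents, has a valley and a parallel ridge along this curve. Its gradient is large everywhere except near the valley, the ridge and one plateau. Where that gradient is large, no rule can be at rest.

\item \textbf{Removing the visible equilibria.} We run the drive forward along the valley and backward along the ridge, and we tilt the plateau. Approximate equilibria then survive only at the far end of the curve. Each query reveals at most one more segment of the curve.
\end{enumerate}

\section{Theoretical guarantees}\label{sec:theory}

Section~\ref{sub:assumptions} lists the assumptions, Section~\ref{sub:threshold} states the threshold, and Section~\ref{sub:consequences} applies it to clipping and compression.

\subsection{Assumptions}\label{sub:assumptions}

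\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded dissimilarity]\label{as:dis}
$\dis(\bG(\x))<\sigma$ for all $\x\in\R^d$.
\end{assumption}

\begin{assumption}[Confinement]\label{as:conf}
If $\|\x\|\ge R$, then $f_1(\x)=\dots=f_n(\x)$ and $\ip{\nabla f(\x)}{\x}>0$.
\end{assumption}

Assumption~\ref{as:conf} ensures that there is something to find. For smooth clipping, $V$ is continuous and points outward on the sphere of radius $R$, so Brouwer's theorem gives an exact equilibrium inside. Kakutani's theorem gives the same for any rule with a closed graph and $\cB(\zero)=\{\zero\}$ that satisfies the next assumption.

\begin{assumption}[Admissible rule]\label{as:rule}
The rule is anonymous or isotropic. There is a finite $\Gamma$ such that $\|\bb-\gbar\|\le\Gamma\sigma$ whenever $\dis(\bG)<\sigma$ and $\bb\in\cB(\bG)$.
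\end{assumption}

No continuity of the rule is required. Every rule in Example~\ref{ex:local} is admissible. One can take $\Gamma=\sqrt{d/k}$ for top-$k$ and $\Gamma=1$ for the other rows of Table~\ref{tab} (Appendix~\ref{app:values}).

\subsection{The threshold}\label{sub:threshold}

\paragraph{Above the bias.}
The upper bound is the usual guarantee for gradient descent.

\begin{theorem}[Tractability above the bias]\label{thm:upper}
Under Assumptions~\ref{as:smooth}--\ref{as:rule}, the infimum defining $\beta(\sigma)$ is attained at some $\blam$ with $\|\blam\|_1\le1+2\Gamma$. If the rule is anonymous, it is attained at $\blam=\one/n$. Gradient descent on $\sum_i\lambda_if_i$, started at $\zero$ with stepsize $1/(\|\blam\|_1L)$, satisfies
\[
\min_{0\le t<T}\res(\x^{(t)})\le\beta(\sigma)+\frac{\|\blam\|_1LR}{\sqrt T}.
\]
\end{theorem}

\paragraph{Below the bias.}
For the lower bound we allow the strongest local oracle. A query at $\x$ returns the germs of $f_1,\dots,f_n$ at $\x$, and hence their values and all derivatives that exist. Computation and communication are free. The output of an algorithm counts as a query.

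\begin{theorem}[Hardness below the bias]\label{thm:lower}
Let $d$ exceed a universal constant, let Assumption~\ref{as:rule} hold, and let $0\le\epsilon<\beta(\sigma)$. Then some $\theta\in(0,\frac12)$ satisfies
\begin{align}\label{eq:slack}
\epsilon+\theta\sigma<\beta\big((1-\theta)\sigma\big).
\end{align}
For any such $\theta$ there is a constant $C$, depending only on $(n,\Gamma,\theta)$, with the following property. If $LR\ge C\sigma$, then there is a distribution over losses satisfying Assumptions~\ref{as:smooth}--\ref{as:conf} on which every randomized algorithm has
\[
\mathbb{P}\big(\text{one of the first $e^{d/500}$ queries is an $\epsilon$-equilibrium}\big)\le e^{-d/500}.
\]
\end{theorem}

Some lower bound on $LR/\sigma$ is needed, since otherwise the gradients have no room to differ by $\sigma$. We do not optimize $C$. Its independence of $d$ is what matters: the exponent $d/500$ holds with $L$, $R$ and $\sigma$ fixed.

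\subsection{Consequences for clipping and compression}\label{sub:consequences}

\begin{theorem}[Values of the threshold]\label{thm:values}
Consider the rules of Example~\ref{ex:local}.
\begin{enumerate}[(a)]
\item If $n=2$, then $\beta\equiv0$. If $n\ge3$, then $\beta\equiv0$ if and only if $\partial\psi$ is a linear map.
\item The entries of Table~\ref{tab} hold with universal constants. For smooth clipping and $n\ge3$,
\[
\frac{\sigma^2}{4(\sigma+\tau)}\le\beta(\sigma)\le\frac{17\sigma^2}{\sigma+\tau}.
\]
\item If two agents use smooth clipping and are averaged with unequal positive weights, then $\beta(\sigma)>0$ for every $\sigma>0$.
\end{enumerate}
\end{theorem}

For smooth clipping, the conclusion can be stated directly for the update \eqref{eq:field}.

\begin{theorem}[Smooth clipping]\label{thm:clip}
Let $n\ge3$, $\cT=\clip_\tau$ and $\nu=\min\{\tau,\sigma^2/\tau\}$.
\begin{enumerate}[(a)]
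\item Under Assumption~\ref{as:dis}, $\|V(\x)\|\le\|\nabla f(\x)\|+\nu$ for all $\x$.
\item Let $d$ exceed a universal constant, and let $LR\ge C\sigma$ for a suitable $C=C(n,\sigma/\tau)$. There is a distribution over losses satisfying Assumptions~\ref{as:smooth}--\ref{as:conf} on which, for every randomized algorithm, all of the first $e^{d/500}$ queries have $\|V\|>\nu/160$ with probability at least $1-e^{-d/500}$.
\item For $d=1$ and all $L,\sigma,\tau>0$, there are coercive losses satisfying Assumptions~\ref{as:smooth} and~\ref{as:dis} with the following property. From every starting point, and for all stepsizes $\eta_t>0$ with $\sum_t\eta_t=\infty$, the iterates $x^{(t+1)}=x^{(t)}-\eta_tV(x^{(t)})$ satisfy $f_i(x^{(t)})\to+\infty$ for every $i$.
\end{enumerate}
\end{theorem}

Consider \texttt{PORTER-GC} \cite{li2023} with full batches. Its average iterate obeys $\xbar^{(t+1)}=\xbar^{(t)}-\frac\eta n\sum_i\clip_\tau(\nabla f_i(\x_i^{(t)}))$. Clipping is nonexpansive, so on the instances of part (b), with high probability,
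\[
\frac1\eta\big\|\xbar^{(t+1)}-\xbar^{(t)}\big\|+\frac Ln\sum_{i=1}^n\big\|\x_i^{(t)}-\xbar^{(t)}\big\|\ge\big\|V(\xbar^{(t)})\big\|>\frac{\nu}{160}
\]
for exponentially many iterations. The agents cannot both agree and come to rest, whatever the network, the compressor and the stepsizes.

For the private variant \texttt{PORTER-DP}, give every agent the same three samples, with the losses of part (b). The smoothness, variance and dissimilarity assumptions of \cite{li2023} then all hold. The expected update at consensus is again $-\eta V$, so the same barrier applies.

\section{Conclusions}\label{sec:conclusions}

For smooth nonconvex losses, the worst-case bias of an aggregation rule is exactly the accuracy to which its equilibria can be found efficiently. An error floor therefore cannot be read, in general, as convergence to a nearby solution. A guarantee below the floor requires more structure in the losses, or a device such as error feedback that changes the equilibria.

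Our results concern query complexity, and they do not address the optimal privacy--utility rate. We also do not determine the threshold for rules that are neither anonymous nor isotropic. For rules with nonconvex sets of centers, Theorem~\ref{thm:lower} applies to the convex hulls but need not be tight.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first study the optimal weights and then apply the descent lemma.

\paragraph{Optimal weights.}
If $\bm\mu\in\R^n$ is orthogonal to $\one$, then $\sup_{\dis(\bG)<\sigma}\|\bG\bm\mu\|=\sigma\sqrt n\|\bm\mu\|$. Hence $\beta_{\blam}(\sigma)$ is $\sigma\sqrt n$-Lipschitz in $\blam$. Assumption~\ref{as:rule} also gives
\begin{align}\label{eq:coercive}
\beta_{\one/n}(\sigma')\le\Gamma\sigma,\qquad
\beta_{\blam}(\sigma')\ge\sigma'\sqrt n\,\|\blam-\one/n\|-\Gamma\sigma\qquad(0<\sigma'\le\sigma).
\end{align}
So the infimum defining $\beta(\sigma)$ is attained, and a minimizer has $\|\blam\|_1\le1+\sqrt n\|\blam-\one/n\|\le1+2\Gamma$. The distance to a convex set is convex, so $\beta_{\blam}(\sigma)$ is convex in $\blam$. For an anonymous rule it is also symmetric, and therefore minimized at $\one/n$.

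\paragraph{Descent.}
The function $f_{\blam}=\sum_i\lambda_if_i$ is $L'$-smooth with $L'=\|\blam\|_1L$. By Assumption~\ref{as:conf} it has a global minimizer of norm at most $R$, so $f_{\blam}(\zero)-\min f_{\blam}\le L'R^2/2$. Each step decreases $f_{\blam}$ by at least $\|\nabla f_{\blam}\|^2/(2L')$. Thus some $t<T$ has $\|\nabla f_{\blam}(\x^{(t)})\|\le L'R/\sqrt T$. Finally, $\nabla f_{\blam}(\x)=\bG(\x)\blam$, so $\res(\x)\le\|\nabla f_{\blam}(\x)\|+\beta(\sigma)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Appendix~\ref{sub:drive} builds the drive, Appendix~\ref{sub:curve} the curve, and Appendix~\ref{sub:landscape} the common landscape. Appendix~\ref{sub:losses} assembles the losses, Appendix~\ref{sub:location} locates their equilibria, and Appendix~\ref{sub:queries} bounds the progress of an algorithm.

We first check that $\theta$ exists. As $\sigma'\uparrow\sigma$, the functions $\blam\mapsto\beta_{\blam}(\sigma')$ increase pointwise to $\beta_{\blam}(\sigma)$. They are uniformly Lipschitz, so the convergence is uniform on bounded sets. Their minimizers stay bounded by \eqref{eq:coercive}. Hence $\beta(\sigma')\to\beta(\sigma)$, and \eqref{eq:slack} holds for small $\theta$.

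Replacing $\cB(\bG)$ by $\cB(\sigma\bG)/\sigma$, we may assume $\sigma=1$. Then $\epsilon<\Gamma$. In this appendix a \emph{constant} is a positive number that depends only on $(n,\Gamma,\theta)$. Set
\[
K=6(2\Gamma+1),\qquad \ell=\frac{\theta}{50K}.
\]
For a unit vector $\bxi$, let $m_{\bxi}(\bG)=\min_{\bb\in\cB(\bG)}\ip{\bb}{\bxi}$. Then $\res(\x)\ge m_{\bxi}(\bG(\x))$, and
\begin{align}\label{eq:m}
m_{\bxi}(\bG+\bv\one^\top)=m_{\bxi}(\bG)+\ip{\bv}{\bxi},\qquad m_{-\bxi}(-\bG)=m_{\bxi}(\bG).
\end{align}
Assumption~\ref{as:rule} gives a second way to exclude an equilibrium:
\begin{align}\label{eq:steep}
\dis(\bG(\x))<1\ \text{ and }\ \|\nabla f(\x)\|\ge2\Gamma+1\quad\Longrightarrow\quad\res(\x)>\epsilon .
\end{align}

\subsection{A periodic drive}\label{sub:drive}

The two lemmas in this subsection hold in every dimension $d\ge1$.

\begin{lemma}[A cycle of configurations]\label{lem:cycle}
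There exist a unit vector $\be$, a probability vector $(\pi_1,\dots,\pi_J)$ with $J\le n+1$, centered matrices $\bA^j$ with $\dis(\bA^j)<1-\theta$, and numbers $\kappa_j\in[-2\Gamma,2\Gamma]$, such that
\[
\sum_j\pi_j(\bA^j)^\top\be=\zero,\qquad\sum_j\pi_j\kappa_j=0,\qquad m_{\be}(\bA^j)+\kappa_j\ge\epsilon+\theta\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Suppose the rule is anonymous. By \eqref{eq:slack}, some centered $\bA$ has $\dis(\bA)<1-\theta$ and $\dist(\zero,\cB(\bA))>\epsilon+\theta$. Let $\be$ be the direction of the point of $\cB(\bA)$ nearest to $\zero$. By convexity, $m_{\be}(\bA)>\epsilon+\theta$. Take the $n$ cyclic shifts of the columns of $\bA$, with $\pi_j=1/n$ and $\kappa_j=0$.

Suppose instead that the rule is isotropic. Fix any unit vector $\be$, and let
\[
\mathcal P=\big\{\bG^\top\be:\ \dis(\bG)<1-\theta,\ m_{\be}(\bG)\ge\epsilon+\theta\big\}\subset\R^n .
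\]
We claim that $\zero$ lies in the convex hull of $\mathcal P$. Otherwise some $\blam\ne\zero$ has a nonnegative inner product with every point of $\mathcal P$. Take any $\bG$ with $\dis(\bG)<1-\theta$ and translate its columns by $c\be$. By \eqref{eq:m},
\[
\ip{\bG\blam}{\be}+c\,\one^\top\blam\ge0\qquad\text{for all }c\ge\epsilon+\theta-m_{\be}(\bG).
\]
Letting $c\to\infty$ shows that $\one^\top\blam\ge0$. Equality is impossible, as one sees by taking $\bG$ to be a small negative multiple of $\be\blam^\top$. So we may normalize $\one^\top\blam=1$, and the smallest $c$ gives $m_{\be}(\bG)-\ip{\bG\blam}{\be}\le\epsilon+\theta$. By isotropy this holds with every unit vector in place of $\be$. Since $\cB(\bG)$ is convex, $\dist(\bG\blam,\cB(\bG))\le\epsilon+\theta$. This contradicts \eqref{eq:slack} and proves the claim.

By Carath\'eodory's theorem, $\sum_j\pi_j(\bG^j)^\top\be=\zero$ for a probability vector $\pi$ and at most $n+1$ matrices as in the definition of $\mathcal P$. Averaging the $n$ coordinates gives $\sum_j\pi_j\ip{\gbar^j}{\be}=0$. Let $\bA^j=\bG^j-\gbar^j\one^\top$. Then $\sum_j\pi_j(\bA^j)^\top\be=\zero$ and
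\[
\mu:=\sum_j\pi_jm_{\be}(\bA^j)=\sum_j\pi_jm_{\be}(\bG^j)\ge\epsilon+\theta.
\]
Set $\kappa_j=\mu-m_{\be}(\bA^j)$. Since $|m_{\be}(\bA^j)|\le\Gamma$, we have $|\kappa_j|\le2\Gamma$.
\end{proof}

Next we run through this cycle rapidly. Below, $\kappa(t)$ will be the common slope, and $\ba_i(t)$ the deviation of agent $i$.

\begin{lemma}[Drive]\label{lem:drive}
For every $\delta>0$ there are smooth $1$-periodic functions $\kappa(t)\in\R$ and $\bA(t)=[\ba_1(t),\dots,\ba_n(t)]$ with the following properties.
\begin{enumerate}[(a)]
\item $\bA(t)$ is centered and $\dis(\bA(t))\le1-\theta$. Within distance $\ell$ of an integer, $\bA=\zero$ and $\kappa=K$.
\item The functions $H_i(t)=\int_0^t\ip{\ba_i}{\be}$ satisfy $|H_i|\le\delta$, and $\bar\kappa:=\int_0^1\kappa<0$.
\item At every $t$, either $\kappa(t)=K$, or else $\dist(t,\mathbb Z)>\ell$, $\bA'(t)=\zero$ and $m_{\be}(\bA(t))+\kappa(t)\ge\epsilon+\theta/2$.
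\end{enumerate}
These functions and their first two derivatives are bounded in terms of $(n,\Gamma,\theta,\delta)$ only.
\end{lemma}

\begin{proof}
Divide $[2\ell,1-2\ell]$ into $M=\lceil\sqrt n/\delta\rceil$ equal cells. Divide each cell into $J$ pieces in proportions $\pi_1,\dots,\pi_J$. Let $\eta=\ell/(4M(n+1)+4)$. We define two $1$-periodic step functions. The first equals $\bA^j$ on pieces of type $j$, and $\zero$ elsewhere. The second equals $\kappa_j-\theta/2$ at points of a piece of type $j$ that are farther than $2\eta$ from its endpoints, and $K$ elsewhere. Let $\bA$ and $\kappa$ be their convolutions with a fixed smooth probability kernel, scaled to have support in $[-\eta,\eta]$.

Part (a) and the derivative bounds follow directly. For (c), if $t$ lies in a piece of type $j$ at distance more than $\eta$ from its endpoints, then $\bA=\bA^j$ near $t$ and $\kappa(t)\ge\kappa_j-\theta/2$. At every other $t$ we have $\kappa(t)=K$.

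For (b), consider the step functions before convolution. The function $\ip{\ba_i}{\be}$ is at most $\sqrt n$ in absolute value and integrates to zero over each cell. Its primitive is therefore bounded by $\sqrt n/M\le\delta$ and vanishes near $0$. Convolution preserves both facts. The values $\kappa_j-\theta/2$ integrate to $-(1-4\ell)\theta/2\le-\theta/4$ over all pieces. The value $K$ is used on a set of length at most $5\ell$, which adds at most $10K\ell=\theta/5$. Hence $\bar\kappa<0$.
\end{proof}

\subsection{The hidden curve}\label{sub:curve}

Fix a unit vector $\be_0\perp\be$, and let $E=\{\be,\be_0\}^\perp$. Let $N\ge3$, and let $\bu_3,\dots,\bu_N\in E$ be unit vectors with
\begin{align}\label{eq:orth}
|\ip{\bu_i}{\bu_j}|\le1/8\qquad(i\ne j).
\end{align}
The curve goes back and forth along $\be$, and moves to a new offset $\ell\bu_j$ at each turn.

Precisely, consider the piecewise linear function that equals $t$ for $t\le3$ and then oscillates between $3$ and $2$ with slopes $\pm1$. Let $s(t)$ be its convolution with a fixed smooth even probability kernel supported in $[-\ell/2,\ell/2]$. Fix a smooth function $\varsigma$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\varsigma'\le2$ in between. Put $T=N+\frac12$, and for $-\frac14\le t\le T+\frac14$ define
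\[
\bgam(t)=s(t)\be+\ell\sum_{j=3}^Nc_j(t)\bu_j,\qquad
c_j(t)=\varsigma\Big(\frac{t-j+\ell}{2\ell}\Big)-\varsigma\Big(\frac{t-j-1+\ell}{2\ell}\Big).
\]
We have $\bgam(t)=t\be$ for $t\le2$, and $2\le\|\bgam(t)\|\le3+\ell$ for $t\ge2$. If $\dist(t,\mathbb Z)>\ell$, then $\bgam'=s'\be$ near $t$, with $s'=\pm1$. Also $\|\bgam'\|\le3$, and $\|\bgam''\|$ and $\|\bgam'''\|$ are bounded by constants. Let
\[
\rho(\x)=\dist\big(\x,\bgam([0,T])\big).
\]

\begin{lemma}[Tube coordinates]\label{lem:tube}
There is a constant $r\le\ell/16$ such that every $\x$ with $\rho(\x)<2r$ has a unique nearest point $\bgam(t)$ on the extended curve $\bgam([-\frac14,T+\frac14])$. The function $t=t(\x)$ is smooth, and its first two derivatives are bounded by constants. Moreover,
\begin{align}\label{eq:tube}
\nabla t=\frac{\bgam'}{\|\bgam'\|^2-\ip{\x-\bgam}{\bgam''}},\qquad
\Big\langle\nabla t,\frac{\bgam'}{\|\bgam'\|}\Big\rangle\ge\frac16,\qquad
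\nabla(\rho^2)=2\big(\x-\bgam(t^*)\big),
\end{align}
where $t^*$ is the point of $[0,T]$ nearest to $t$. If $t\notin[0,T]$, then $\bgam$ is straight between $t$ and $t^*$.
\end{lemma}

\begin{proof}
We first show that, for a constant $c$,
\begin{align}\label{eq:chord}
\|\bgam(t)-\bgam(t')\|\ge c\min\{1,|t-t'|\}.
\end{align}
The difference involves at most four of the $\bu_j$, and their Gram matrix has eigenvalues at least $5/8$ by \eqref{eq:orth}. So it suffices to treat the fixed curve $(s,\ell c_3,\ell c_4,\dots)$ on $[-\frac14,\infty)$.

This curve has nonzero velocity, because some $c_j'$ is nonzero wherever $|s'|\ne1$. It is injective, because the values $c_j(t)$ determine either $t$ itself or an interval on which $s$ is strictly monotone. If $t'\ge\max\{4,t+2\}$, the coefficient vectors at $t$ and $t'$ have disjoint supports, so the distance is at least $\ell/\sqrt2$. Up to shifts by $2$, which act isometrically on the part $t\ge4$, the remaining pairs lie in a compact set. This proves \eqref{eq:chord}, and also $\|\bgam'\|\ge c$.

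Now let $\rho(\x)<2r$. By \eqref{eq:chord}, the parameters with $\|\x-\bgam(t)\|<2r$ lie in an interval of length at most $4r/c$ that meets $[0,T]$. On this interval, $\frac12\|\x-\bgam(t)\|^2$ has second derivative $\|\bgam'\|^2-\ip{\x-\bgam}{\bgam''}$. For a small constant $r$, this lies between $\frac12\|\bgam'\|^2$ and $2\|\bgam'\|^2$. So the minimizer $t$ is unique and interior, and the minimizer over $[0,T]$ is $t^*$.

The implicit function theorem, applied to $\ip{\x-\bgam(t)}{\bgam'(t)}=0$, gives the formula for $\nabla t$ and the derivative bounds. The inner product in \eqref{eq:tube} is at least $1/(2\|\bgam'\|)\ge1/6$. The last formula is the gradient of a squared distance with a unique nearest point. Finally, $\bgam$ is straight within parameter distance $\frac14$ of $0$ and of $T$.
\end{proof}

\subsection{The common landscape}\label{sub:landscape}

Write $\x=z\be_0+\y$ with $\y\perp\be_0$. The curve is orthogonal to $\be_0$, so $\rho(\x)^2=z^2+\rho(\y)^2$, and $t(\x)=t(\y)$ whenever $\rho(\x)<2r$. With $p(a)=1-(1-a)_+^2$, let
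\[
P(\y)=p\big(\rho(\y)^2/r^2\big),\qquad Q(\y)=p\big(\|\y\|^2\big).
\]
Thus $P$ is $0$ on the curve and $1$ outside its $r$-neighborhood. Fix two smooth functions $\varphi,\chi:\R\to\R$ with compactly supported derivatives, as follows.
\begin{itemize}
\item $\varphi>0$ on $(-\infty,\frac12)$ and $\varphi=0$ on $[\frac12,\infty)$. The function $z-1+\varphi'(z)$ is positive on $(-1,0)$ and negative on $(-\infty,-1)\cup(0,\frac12]$.
\item $\chi$ is nondecreasing, vanishes exactly on $(-\infty,-\frac12]$, and has $\chi'>1+\max|\varphi'|$ on $[0,1]$.
\end{itemize}
To obtain $\varphi$, choose $\varphi'$ supported in $[-2,\frac12]$, with the required signs, and negative on $[\frac14,\frac12)$. Subtracting a large bump supported in $(\frac14,\frac12)$ then makes $\varphi(z)=-\int_z^{1/2}\varphi'$ positive for all $z<\frac12$. Define
\[
F(\x)=\tfrac12(z-1)^2+\varphi(z)Q(\y)+\chi(z)P(\y)+\tfrac12(\|\y\|-5)_+^2 .
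\]

\begin{lemma}[Plateau, ridge and valley]\label{lem:flat}
For every constant $r_1\le r$ there is a constant $c_1$ such that $\|\nabla F\|\ge c_1$ outside the three sets
\[
\cU_0=\{|z+1|<r_1,\ \tfrac12<\|\y\|<6\},\quad
\cU_-=\{\rho(\x)<r_1,\ \|\y\|>\tfrac12\},\quad
\cU_+=\{\rho(\x-\be_0)<r_1\}.
\]
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of dimensions, curves and points outside these sets along which $\|\nabla F\|\to0$. We have
\[
\partial_zF=z-1+\varphi'(z)Q+\chi'(z)P,
\]
so $z$ stays bounded. Also $\|\nabla_{\y}F\|=\|\y\|-5$ when $\|\y\|\ge5$. Pass to a subsequence with $z\to z_*$, $\|\y\|\to y_*\le5$ and $P\to P_*$. The gradient of the last term of $F$ then tends to zero. Since $\|\nabla P\|=4\rho r^{-2}(1-\rho^2/r^2)_+$ with $\rho=\rho(\y)$, the limit $\|\nabla P\|\to0$ forces $P_*\in\{0,1\}$.

\emph{Case $z_*\ge\frac12$.} Here $\varphi(z),\varphi'(z)\to0$ and $\chi(z_*)>0$, so $\|\nabla P\|\to0$. If $P_*=1$, then $\partial_zF\to z_*-1+\chi'(z_*)>0$. So $P_*=0$, and hence $z_*=1$. The points eventually lie in $\cU_+$.

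\emph{Case $z_*<\frac12$ and $y_*<1$.} For $\|\y\|<1$, the function $P$ depends only on the distance to the ray $\R_+\be$, and so $\ip{\nabla P}{\y}\ge0$. Therefore
\[
\ip{\nabla_{\y}F}{\y}\ge4\varphi(z)\|\y\|^2(1-\|\y\|^2),
\]
which forces $y_*=0$. Then $P,Q\to0$ and $\partial_zF\to z_*-1\ne0$. This case is impossible.

\emph{Case $z_*<\frac12$ and $y_*\ge1$.} Here $Q\to1$ and $\|\nabla Q\|\to0$. If $z_*\le-\frac12$, then $z_*-1+\varphi'(z_*)=0$. So $z_*=-1$, and the points eventually lie in $\cU_0$. If $z_*>-\frac12$, then $\|\nabla P\|\to0$. The value $P_*=1$ is impossible, because $z-1+\varphi'+\chi'>0$ on $(-\frac12,\frac12)$. So $P_*=0$ and $z_*=0$, and the points eventually lie in $\cU_-$.

Every case contradicts the choice of the sequence.
\end{proof}

\subsection{The local losses}\label{sub:losses}

We choose the remaining parameters in the following order.
\begin{enumerate}[(1)]
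\item Let $\zeta_1:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,r/2]$, and equal to $0$ on $[r,\infty)$.
\item Apply Lemma~\ref{lem:drive} with $\delta=\theta/(4\max|\zeta_1'|)$. Put $\Phi(t)=\int_0^t(\kappa-\bar\kappa)$. Then $\Phi$ is $1$-periodic and $\Phi'\ge\kappa$.
\item Take a constant $r_2\le r/2$ with $r_2\max_{i,t}\|\ba_i'(t)\|\le\theta/4$.
\item Take a constant $r_1<r_2$ and a smooth $\zeta_2:[0,\infty)\to[0,1]$, equal to $1$ on $[0,r_1]$ and to $0$ on $[r_2,\infty)$, with $|a\zeta_2'(a)|\le\theta/4$ for all $a$. A slowly varying function of $\log a$ has these properties.
\end{enumerate}
For $\rho(\x)<2r$, write $t=t(\x)$ and $\bw=\x-\bgam(t)$, so that $\|\bw\|\le\rho(\x)$. Define
\[
h_i(\x)=\big(\Phi(t)+H_i(t)\big)\zeta_1(\rho(\x))+s'(t)\ip{\ba_i(t)}{\bw}\,\zeta_2(\rho(\x)),
\]
and set $h_i=0$ elsewhere. Let $h_0$ be $K\|\y\|^2$ times a fixed smooth cutoff in $(z,\|\y\|)$. We take this cutoff to equal $1$ on $\{|z+1|\le\frac18,\ \|\y\|\le6\}$ and to vanish outside $\{|z+1|\le\frac14,\ \|\y\|\le7\}$. The losses are
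\begin{align}\label{eq:losses}
f_i(\x)=\Lambda F(\x)+h_0(\x)+h_i(\x)-h_i(\x-\be_0),\qquad i=1,\dots,n.
\end{align}
The last three terms have disjoint supports. Their gradients are bounded by a constant $C_0$, independently of $N$, because $\Phi$ and $H_i$ are bounded. We set $\Lambda=(C_0+2\Gamma+1)/c_1$, with $c_1$ from Lemma~\ref{lem:flat}.

\paragraph{Smoothness and confinement.}
By Lemmas~\ref{lem:drive} and~\ref{lem:tube}, every term of \eqref{eq:losses} has a gradient that is locally Lipschitz with a uniform constant. Hence $\nabla f_i$ is globally Lipschitz with a constant bound. For $\|\x\|\ge8$ all losses equal $\Lambda F$, and $\|\nabla F(\x)-\x\|$ is bounded by a constant. So Assumptions~\ref{as:smooth} and~\ref{as:conf} hold with $L=R=C_1$, for a constant $C_1$.

\paragraph{Dissimilarity.}
Wherever $\bA$ or $\bA'$ is nonzero, the curve is straight and $\nabla t=\bgam'=s'\be$. Writing $\zeta_j$ for $\zeta_j(\rho(\x))$, we obtain
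\begin{align}\label{eq:gradh}
\nabla h_i=\nabla(\Phi\zeta_1)+s'\big(\zeta_1\be\be^\top+\zeta_2(\bm I-\be\be^\top)\big)\ba_i
+H_i\nabla\zeta_1+\zeta_2\ip{\ba_i'}{\bw}\be+s'\ip{\ba_i}{\bw}\nabla\zeta_2 .
\end{align}
The first term is common to all agents. The second applies a matrix of norm at most $1$ to $\ba_i$, so it contributes at most $1-\theta$ to the dissimilarity. The last three contribute at most $\theta/4$ each, by choices (2), (3) and (4) respectively. Thus $\dis(\bG(\x))\le1-\theta/4$ everywhere, and Assumption~\ref{as:dis} holds.

\subsection{Location of the equilibria}\label{sub:location}

\begin{lemma}\label{lem:location}
Every $\epsilon$-equilibrium $\x=z\be_0+\y$ of \eqref{eq:losses} satisfies $\|\y-\bgam(T)\|<r$.
\end{lemma}

\begin{proof}
Outside $\cU_0\cup\cU_-\cup\cU_+$ we have $\|\nabla f\|\ge\Lambda c_1-C_0=2\Gamma+1$, so \eqref{eq:steep} applies.

\emph{The plateau.} On $\cU_0$ we have $\chi(z)=0$, and so $\ip{\nabla F}{\y}\ge0$. Hence $\ip{\nabla f}{\y/\|\y\|}\ge2K\|\y\|\ge K$, and \eqref{eq:steep} applies again.

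On $\cU_\pm$, let $t=t(\y)$ and $\bxi=\bgam'(t)/\|\bgam'(t)\|$. If $t>T$, then $\|\y-\bgam(T)\|=\rho(\y)<r$, as claimed. It remains to show that $\res(\x)>\epsilon$ when $t\le T$.

\emph{The ridge.} On $\cU_-$ we have $t>0$, because $\|\y\|>\frac12$. So $\ip{\nabla P}{\bxi}=0$ by \eqref{eq:tube}. If $\nabla Q\ne\zero$, then $\|\y\|<1$, so $\bxi=\be$ and $\ip{\y}{\be}=t>0$. In all cases $\ip{\nabla F}{\bxi}\ge0$. Both cutoffs equal $1$ near $\x$, so \eqref{eq:gradh} gives
\begin{align}\label{eq:core}
\nabla f_i=\Lambda\nabla F+\Phi'(t)\nabla t+s'\ba_i+\ip{\ba_i'}{\bw}\be .
\end{align}
We now use the two alternatives of Lemma~\ref{lem:drive}(c). Suppose $\kappa(t)=K$. The last two terms of \eqref{eq:core} average to zero over $i$, so $\ip{\nabla f}{\bxi}\ge K/6=2\Gamma+1$, and \eqref{eq:steep} applies. Otherwise $\bA'(t)=\zero$ and $\nabla t=\bxi=s'\be$. By \eqref{eq:m},
\[
\res(\x)\ge m_{\bxi}(\bG(\x))=m_{\be}(\bA(t))+\Phi'(t)+\Lambda\ip{\nabla F}{\bxi}\ge\epsilon+\theta/2 .
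\]

\emph{The valley.} On $\cU_+$ we have $\varphi(z)=0$. By \eqref{eq:tube}, $\ip{\nabla P}{\bxi}=0$ for $t\in[0,T]$, and $\ip{\nabla P}{\bxi}\le0$ for $t<0$. Hence $\ip{-\nabla F}{\bxi}\ge0$. The vectors $-\nabla f_i(\x)$ have the form \eqref{eq:core}, with $-\nabla F$ in place of $\nabla F$ and with $\bw=\x-\be_0-\bgam(t)$. The argument for the ridge therefore applies to $-\bG(\x)$. Since $\cB(-\bG)=-\cB(\bG)$, we again get $\res(\x)>\epsilon$.
\end{proof}

\subsection{Query complexity}\label{sub:queries}

Let $N=\lfloor e^{d/500}\rfloor+2$, and draw $\bu_3,\dots,\bu_N$ independently and uniformly from the unit sphere of $E$. The hard distribution is \eqref{eq:losses} conditioned on \eqref{eq:orth}. By fixing the algorithm's random seed, we may assume that it is deterministic.

Let $\Pi$ be the orthogonal projection onto $E$. Say that $\x$ \emph{sees} $\bu_i$ if $\ip{\Pi\x}{\bu_i}>\|\Pi\x\|/8$. On the unit sphere of $\R^k$, a cap $\{\bu:\ip{\bu}{\bv}\ge a\}$ with $\|\bv\|=1$ and $0\le a<1$ has measure at most $e^{-ka^2/2}$ \cite[Lemma 2.2]{ball1997}. So a point independent of $\bu_i$ sees it with probability at most $p_0=e^{-(d-2)/128}$. Likewise, \eqref{eq:orth} fails with probability at most $N^2p_0$.

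We claim that, under \eqref{eq:orth} and for $3\le j\le N$,
\begin{align}\label{eq:far}
\x\text{ sees none of }\bu_j,\dots,\bu_N\quad\Longrightarrow\quad\dist\big(\y,\bgam([j+\tfrac12,T])\big)\ge2r .
\end{align}
Suppose that $\|\y-\bgam(t)\|<2r$ for some $t\in[j+\frac12,T]$. The vector $\bm\omega=\Pi\bgam(t)/\ell$ is a convex combination of at most two of $\bu_j,\dots,\bu_N$, so $\|\bm\omega\|>\frac12$. The vector $\bv=\Pi\x/\ell$ is within $\frac18$ of $\bm\omega$. Hence $\ip{\bv}{\bm\omega}\ge\|\bv\|(\|\bv\|-\frac18)>\|\bv\|/4$, and $\x$ sees one of these vectors. This proves \eqref{eq:far}.

The terms of \eqref{eq:losses} use only the part of the curve within distance $r$ of $\y$. So under the conclusion of \eqref{eq:far}, the losses agree near $\x$ with the \emph{$j$-truncated} losses, which are built from $\bu_3,\dots,\bu_j$ with $j$ in place of $N$.

Consider a virtual run in which the $q$-th query $\x_q$ is answered by the $(q+2)$-truncated losses, for $1\le q\le N-2$. If the vectors involved violate \eqref{eq:orth}, we return a fixed answer. Then $\x_q$ is independent of $\bu_{q+2},\dots,\bu_N$. Except with probability $N^2p_0$, no $\x_q$ sees any $\bu_i$ with $i\ge q+2$.

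On this event, and under \eqref{eq:orth}, induction on $q$ shows that the virtual run equals the real run. By \eqref{eq:far} and Lemma~\ref{lem:location}, none of its queries is an $\epsilon$-equilibrium. The success probability under the hard distribution is therefore at most
\[
\frac{N^2p_0}{1-N^2p_0}\le e^{-d/500}
\]
once $d$ exceeds a universal constant.

Finally, we undo the normalization. Replace $f_i(\x)$ by $\sigma\varkappa f_i(\x/\varkappa)$ with $\varkappa=C_1\sigma/L$. This multiplies gradients and residuals by $\sigma$, makes the losses $L$-smooth, and makes the confinement radius $C_1^2\sigma/L$. The theorem follows with $C=C_1^2$. \qed

\section{Proof of Theorem~\ref{thm:values}}\label{app:values}

We first verify Assumption~\ref{as:rule}, then prove part (a), and then treat the individual operators.

\paragraph{Admissibility.}
For $\bb\in\cB_\psi(\bG)$, convexity and optimality give
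\begin{align}\label{eq:jensen}
\psi(\gbar-\bb)\le\frac1n\sum_i\psi(\bg_i-\bb)\le\frac1n\sum_i\psi(\bg_i-\gbar).
\end{align}
Since $\psi$ is coercive, $\Gamma$ is finite. For both clipping operators and for normalization, $\psi$ is a strictly increasing concave function of $\|\bg\|^2$. Jensen's inequality and \eqref{eq:jensen} then give $\|\bb-\gbar\|\le\dis(\bG)$. For sign compression, apply this bound in each coordinate. For top-$k$, the bounds $\frac kd\|\bg\|^2\le2\psi(\bg)\le\|\bg\|^2$ allow $\Gamma=\sqrt{d/k}$. In all cases $\beta(\sigma)\le\Gamma\sigma$.

\paragraph{Part (a).}
If $n=2$, the convex function $\psi(\bg_1-\bb)+\psi(\bg_2-\bb)$ is symmetric about $\gbar$, so $\gbar$ minimizes it. If $\partial\psi$ is linear, $\gbar$ is a minimizer for every $n$.

Conversely, let $n\ge3$ and $\beta\equiv0$. Uniform weights are optimal, so $\gbar\in\cB_\psi(\bG)$ for all $\bG$. Take $\bg_n=-\sum_{i<n}\bg_i$. A convex function is differentiable almost everywhere, so for almost all $\bg_1,\dots,\bg_{n-1}$,
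\[
\nabla\psi(\bg_1+\dots+\bg_{n-1})=\nabla\psi(\bg_1)+\dots+\nabla\psi(\bg_{n-1}).
\]
Differentiate in the sense of distributions, once in $\bg_1$ and once in $\bg_2$. All third derivatives of $\psi$ vanish. Thus $\psi$ is an even polynomial of degree at most two, and $\nabla\psi$ is linear.

\paragraph{Smooth clipping.}
The following comparison is also used in Appendix~\ref{app:clip}.

\begin{lemma}\label{lem:compare}
Let $\dis(\bG)\le\tau$, let $\bb$ be the unique center of $\bG$ under smooth clipping, and let $\bv=\frac1n\sum_i\clip_\tau(\bg_i)$. If $\bb\ne\zero$, then $\ip{\bv}{\bb/\|\bb\|}\ge\frac1{16}\min\{\|\bb\|,\tau\}$.
\end{lemma}

\begin{proof}
Let $\Psi(\bm c)=\frac1n\sum_i\psi(\bg_i-\bm c)$, so that $\nabla\Psi(\bb)=\zero$ and $\bv=-\nabla\Psi(\zero)$. The least eigenvalue of $\nabla^2\psi(\bg)$ is $\tau^2/(\tau+\|\bg\|)^2$, a convex decreasing function of $\|\bg\|$. If $\|\bm c-\bb\|\le\tau$, then $\frac1n\sum_i\|\bg_i-\bm c\|\le3\tau$. Jensen's inequality gives $\nabla^2\Psi(\bm c)\succeq\frac1{16}\bm I$ there. Now integrate along the segment from $\bb$ to $\zero$, using convexity beyond distance $\tau$.
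\end{proof}

For centered $\bG$ with $\dis(\bG)<\sigma$,
\begin{align}\label{eq:second}
\Big\|\frac1n\sum_i\clip_\tau(\bg_i)\Big\|=\Big\|\frac1n\sum_i\big(\clip_\tau(\bg_i)-\bg_i\big)\Big\|\le\frac1n\sum_i\frac{\|\bg_i\|^2}{\tau}<\frac{\sigma^2}{\tau}.
\end{align}
Together with Lemma~\ref{lem:compare} and $\Gamma=1$, this gives $\beta(\sigma)\le\min\{\sigma,16\sigma^2/\tau\}\le17\sigma^2/(\sigma+\tau)$.

For the lower bound, let $p=\lfloor n/3\rfloor/n\in[\frac15,\frac13]$. Place a fraction $p$ of the gradients at one point and the rest at a second point, at distance $D=2\sigma$ along a coordinate axis. The dissimilarity is $D\sqrt{p(1-p)}<\sigma$. The center lies between the two points. Let $D_1$ and $D_2=D-D_1$ be its distances from the majority and the minority. The balance condition $(1-p)D_1/(\tau+D_1)=pD_2/(\tau+D_2)$ rearranges to
\begin{align}\label{eq:balance}
\tau(pD-D_1)=(1-2p)D_1D_2 .
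\end{align}
So the center is at distance $b=pD-D_1>0$ from the mean, and $D_2\ge(1-p)D$. Substituting $D_1=pD-b$ yields
\[
b\ge\frac{p(1-p)(1-2p)D^2}{\tau+(1-p)(1-2p)D}\ge\frac{8\sigma^2}{27(\tau+\sigma)}\ge\frac{\sigma^2}{4(\tau+\sigma)}.
\]

For part (c), identity \eqref{eq:balance} also holds for two agents with weights $p<\frac12$ and $1-p$. It shows that $D_1/D<p$ for every $D>0$, while $D_1/D\to p$ as $D\to0$. So no fixed $\blam$ has $\beta_{\blam}(\sigma)=0$. The infimum over $\blam$ is attained, and hence $\beta(\sigma)>0$.

\paragraph{Normalization and sign compression.}
In the two-point configuration above, the unique center is the majority point. Its distance from the mean is $pD\ge2\sigma/5$. Hence $2\sigma/5\le\beta(\sigma)\le\sigma$.

\paragraph{Piecewise linear clipping.}
A centered $\bG$ has $\|\bg_i\|\le\sqrt{n-1}\,\dis(\bG)$. If $\tau\ge\sigma\sqrt{n-1}$, nothing is clipped and $\beta(\sigma)=0$. Otherwise, take the collinear values $a,-\frac a{n-1},\dots,-\frac a{n-1}$ with $a$ slightly above $\tau$. Their dissimilarity is $a/\sqrt{n-1}<\sigma$, and their clipped sum is $\tau-a\ne0$. So the mean is not a center.

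\paragraph{Top-$k$ compression.}
Clamping each coordinate of a center to the range of that coordinate in $\bG$ gives another center. This one is within $\sqrt n\,\dis(\bG)$ of $\gbar$. Together with $\Gamma=\sqrt{d/k}$, this shows $\beta(\sigma)\le\sigma\sqrt{\min\{n,d/k\}}$.

For the lower bound, let $q=\min\{\lfloor n/2\rfloor,\lfloor d/k\rfloor\}\ge2$. Take $q$ disjoint blocks of $k$ coordinates, and split the agents as evenly as possible into $q$ groups. The group sizes $n_j$ lie in $[2,3n/5]$. Give each agent $i$ a number $v_i\in\{-2,2,4\}$ so that each group sums to zero. For agent $i$ in group $j$, let $\bg_i$ equal $v_i$ on block $j$, $1$ on the other blocks, and $0$ elsewhere. Then $\dis(\bG)\le3\sqrt k$.

Near $\bb=\zero$, each agent keeps exactly its own block. There, $\sum_i\psi(\bg_i-\bb)$ equals a constant plus $\frac12\sum_jn_j\|\bb_{\text{block }j}\|^2$. By convexity, every center vanishes on all blocks. On block $j$ the entries of $\gbar$ equal $1-n_j/n\ge\frac25$. Hence $\dist(\gbar,\cB_\psi(\bG))\ge\frac25\sqrt{qk}$. The rule is homogeneous, so scaling gives $\beta(\sigma)\ge\frac2{15}\sigma\sqrt q$. Finally, $q\ge\frac13\min\{n,d/k\}$. \qed

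\section{Proof of Theorem~\ref{thm:clip}}\label{app:clip}

\paragraph{Part (a).}
Clipping is nonexpansive. Subtracting $\nabla f(\x)$ from every local gradient and applying \eqref{eq:second} gives $\|V(\x)\|\le\|\nabla f(\x)\|+\sigma^2/\tau$. Also $\|V(\x)\|\le\tau$.

\paragraph{Part (b).}
Let $\bar\sigma=\min\{\sigma,\tau\}$, so that $\nu=\bar\sigma^2/\tau$. Put $\epsilon=\nu/10$ and $\theta=\bar\sigma/(100\tau)$. By Theorem~\ref{thm:values}(b),
\[
\beta\big((1-\theta)\bar\sigma\big)\ge\frac{0.99^2}{8}\nu>0.11\,\nu=\epsilon+\theta\bar\sigma .
\]
Apply Theorem~\ref{thm:lower} at dissimilarity level $\bar\sigma$, with $\Gamma=1$. By Lemma~\ref{lem:compare}, $\res(\x)>\epsilon$ implies $\|V(\x)\|>\nu/160$.

\paragraph{Part (c).}
Take the same $\bar\sigma$, $\epsilon$ and $\theta$, and rescale so that $\bar\sigma=1$. Apply Lemma~\ref{lem:drive} with $d=1$ and $\delta=1$. After reflecting the line if necessary, we may assume $\be=1$. Define losses by $f_i(0)=0$ and
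\[
f_i'(x)=\begin{cases}\kappa(x)+a_i(x),&x\le0,\\ K,&x\ge0.\end{cases}
\]
By Lemma~\ref{lem:drive}(a), they are smooth and have dissimilarity below $1$. Their second derivatives are bounded, so a dilation makes them $L$-smooth. By Lemma~\ref{lem:drive}(b), $f_i(x)=\bar\kappa x+O(1)$ as $x\to-\infty$, with $\bar\kappa<0$. Hence every $f_i$ tends to $+\infty$ in both directions.

At every $x$, the center of the gradients exceeds $\epsilon$. Where the mean slope is $K$, the center is at least $K-1$, and elsewhere this follows from Lemma~\ref{lem:drive}(c). Lemma~\ref{lem:compare} now gives $V(x)\ge\epsilon/16$ on the whole line. Therefore $x^{(t)}\to-\infty$, and $f_i(x^{(t)})\to+\infty$ for every $i$. \qed

\end{document}
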